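# Optimal rates in Set Membership prediction of autonomous nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a nonlinear time series can be learned from its own past under the Set Membership (SM) assumptions of Milanese and Novara. The series is any bounded trajectory of an unknown autonomous regression of order $n$, whose gradient is continuous and bounded strictly below $\gamma$. No statistical assumption is made. The rate is governed by an effective dimension $D\le n$, which depends only on the prior information. For every $s>D$, the worst case error of the central SM predictor exceeds a term proportional to the noise bounds by more than $\eta$ at only $O(\eta^{-s})$ times, with a constant depending on the system and on the amplitude of the series. For $0<s<D$, no algorithm has this property for all systems, even with noise free data. With unscaled regressors and $\gamma\le1$ we prove

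$$n\gamma^2-1\le D\le n\log_2(1+\gamma^2),$$

and the upper bound is asymptotically exact for fixed $\gamma$ as $n\to\infty$. For $\gamma>1$, $D=n$. With geometrically decreasing scalings, $D$ is bounded independently of $n$ for every $\gamma$. Continuity of the gradient is essential: for merely Lipschitz regressions with unscaled regressors, the exponent of the worst case error is $n-o(n)$ for every fixed $\gamma>0$.

## 1 Introduction

A predictor that learns on line is useful only if its errors become small after a reasonable amount of data. Consider the system

$$y^{t+1}=f_o(w^t),\qquad w^t=[y^t\ \dots\ y^{t-n+1}],\qquad t=1,2,\dots \tag{1}$$

where $f_o:\mathbb R^n\to\mathbb R$ is unknown. Milanese and Novara [1] proposed to predict $y^{t+1}$ using only a bound $\gamma$ on the gradient of $f_o$ and bounds on the noise. They proved that a simple central algorithm is within a factor 2 of the best worst case error allowed by the available data. This compares algorithms at a fixed time. It leaves open how the error decreases as the series is observed.

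They also stressed that prediction is a different problem from identification [2]. For identification the rate is classical: recovering $f_o$ on a cube with accuracy $\eta$ takes on the order of $\eta^{-n}$ data, whatever the value of $\gamma$ [3]. The same covering argument bounds the number of prediction errors larger than $\eta$, as in the analysis of nearest neighbours under arbitrary sampling [4]. In (1), however, the regressors are produced by $f_o$ itself. The gradient bound therefore also restricts the set on which $f_o$ has to be learned.

We determine the exact effect of this restriction on the rate. For every order, gradient bound and scaling of the regressors, the optimal exponent is a number $D$ defined through products of companion matrices, and the central algorithm of [1] attains it (Theorems 1 and 2). For unscaled regressors, fixed $\gamma\le 1$ and large $n$,

$$D\sim n\log_2(1+\gamma^2)$$

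(Theorem 3). Thus, for $\gamma<1$, prediction has a strictly smaller exponent than identification. This gain depends on the continuity of the gradient (Theorem 4), an assumption made in [1] that plays no role in the bounds obtained there from finite data.

Convergence of Lipschitz interpolation along bounded sequences is proved in [5]. Rates under stochastic noise are given in [6] and, for least squares, in [7]. They depend on the ambient dimension or on the metric entropy of the function class. Sequential prediction of deterministic systems is studied in [8] for the 0–1 loss and in [9] for nonexpansive dynamics.

That the attractor dimension governs local prediction goes back to Farmer and Sidorowich [10]; see [11] for a recent lower bound for analog methods. Bounds on this dimension through singular values originate in [12, 13], and Hunt [14] proved them for the box dimension. Lemma 1 below adapts Hunt's theorem to transients and perturbed trajectories. Growth of the dimension in proportion to the delay has been found in particular delayed systems [15, 16]. To our knowledge, the matching lower bound for all algorithms, the evaluation of $D$, and the separation between $C^1$ and Lipschitz regressions are new.

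Section 2 states the problem and defines $D$. Section 3 proves that $D$ is the optimal exponent. Section 4 evaluates it, and Section 5 gives examples.

## 2 Set Membership prediction and effective dimension

Given scalings $\nu_1,\dots,\nu_n>0$, let

$$\|w\|^2\doteq\sum_i\nu_i^2w_i^2,\qquad \|a\|_*^2\doteq\sum_i a_i^2/\nu_i^2 .$$

The unscaled case is $\nu_i=1$. The Euclidean norm and its operator norm are written $|\cdot|$. Lipschitz constants of regression functions refer to $\|\cdot\|$. The letters $c,C$ denote positive constants that may change between occurrences.

**Prior assumptions on the system:** the trajectory of (1) is bounded, and

$$f_o\in K\doteq\Big\{f\in C^1(\mathbb R^n):\ \sup_w\|f'(w)\|_*<\gamma\Big\}.$$

**Prior assumptions on noise:** the measurements satisfy $|\tilde y^t-y^t|\le\varepsilon$ and $\|\tilde w^t-w^t\|\le\delta$. ■

A prediction algorithm $\phi$ is a sequence of Borel functions mapping the data up to time $t\ge2$ to a value $\hat y^{t+1}$. Its error is $PE^t\doteq|\hat y^{t+1}-y^{t+1}|$. Following [1], the Feasible Systems Set and the worst case prediction error are

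$$FSS^t\doteq\{f\in K:\ |\tilde y^{\tau+1}-f(\tilde w^\tau)|\le\varepsilon+\gamma\delta,\ \tau<t\},$$

$$WPE^t\doteq\sup_{f\in FSS^t}\ \sup_{\|w-\tilde w^t\|\le\delta}|\hat y^{t+1}-f(w)|\ \ge\ PE^t .$$

The central algorithm $\phi^c$, called $\phi^c_1$ in [1], predicts $f_c(\tilde w^t)$, where $f_c\doteq(\overline f+\underline f)/2$ and

$$\overline f(w)\doteq\min_{\tau<t}\big(\tilde y^{\tau+1}+\varepsilon+\gamma\delta+\gamma\|w-\tilde w^\tau\|\big),$$

$$\underline f(w)\doteq\max_{\tau<t}\big(\tilde y^{\tau+1}-\varepsilon-\gamma\delta-\gamma\|w-\tilde w^\tau\|\big).$$

Every feasible function lies between $\underline f$ and $\overline f$. Hence, with $\Delta^t\doteq\min_{\tau<t}\|w^t-w^\tau\|$, the algorithm $\phi^c$ satisfies

$$WPE^t\le\tfrac12\big[\overline f(\tilde w^t)-\underline f(\tilde w^t)\big]+\gamma\delta\le\varepsilon+4\gamma\delta+\gamma\Delta^t. \tag{2}$$

**Definition 1.** *The exponent of an algorithm is*

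$$e(\phi)\doteq\sup\ \limsup_{\eta\to0}\frac{\log\big(1+\#\{t:PE^t>\eta\}\big)}{\log(1/\eta)},$$

*where the supremum is over all $f_o\in K$ and all their bounded trajectories, observed without noise. An algorithm is rate optimal if it minimizes $e(\phi)$.* ■

Let $M$ be an $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$. For $0<s\le n$, its singular value function is

$$\omega_s(M)\doteq\prod_{i\le\lceil s\rceil}\sigma_i^{\alpha_i},\qquad \alpha_i\doteq\min(1,s-i+1).$$

It is standard that $\omega_s(MM')\le\omega_s(M)\omega_s(M')$ [13, 17]. Moreover, $\omega_s(M)^{1/s}$ is nonincreasing in $s$.

Let $A(a)$ be the companion matrix, defined by $A(a)w=[a\cdot w,\ w_1,\dots,w_{n-1}]$. Let $\mathcal M_m$ be the set of products of $m$ such matrices, each with $\|a\|_*<\gamma$.

**Definition 2.** *The effective dimension is*

$$D\doteq\sup\Big\{s\in(0,n]:\ \omega_s\text{ is unbounded on }\textstyle\bigcup_m\mathcal M_m\Big\},\qquad\sup\emptyset\doteq0 .$$ ■

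Two elementary facts will be used. First, for $\lambda>0$ and $\Lambda=\mathrm{diag}(\lambda,\dots,\lambda^n)$,

$$A(\lambda a_1,\dots,\lambda^na_n)=\lambda\,\Lambda^{-1}A(a)\Lambda . \tag{3}$$

Second, $D>0$ implies

$$\gamma^2\sum_i\nu_i^2>1. \tag{4}$$

Indeed, if (4) fails, every admissible $a$ has $\sum|a_i|<1$, so $A(a)$ does not increase the maximum norm.

## 3 Optimal prediction rate

### Upper bound

**Lemma 1.** *Let $f\in K$, $s>D$ and $R>0$. There is $C$ with the following property. If $0<\eta\le1$ and a sequence satisfies $|y^t|\le R$ and $|y^{t+1}-f(w^t)|\le\eta$ for all $t$, then its regressors can be covered by $C\eta^{-s}$ sets of diameter at most $\eta$.*

**Proof.** We may use Euclidean diameters, and assume $s<n$. Put $W=[-R,R]^n$, $k=\lceil s\rceil$ and $F(w)=[f(w),w_1,\dots,w_{n-1}]$, so that $F'=A(f')$.

Choose $\lambda>1$ with $\lambda^n\sup\|f'\|_*<\gamma$. By (3), $\lambda^m\Lambda^{-1}(F^m)'(w)\Lambda\in\mathcal M_m$. Since $s>D$, it follows that $\omega_s((F^m)'(w))\le C\lambda^{-sm}$ for all $w$. Fix $m$ so that this bound is at most $c_0\doteq\frac18(14\sqrt n)^{-n}$.

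The singular values $\sigma_i(w)$ of $(F^m)'(w)$ are uniformly bounded. Hence, for a small $\sigma_0\in(0,1)$, the numbers $\hat\sigma_i(w)=\max(\sigma_i(w),\sigma_0)$ satisfy

$$\prod_{i\le k}\hat\sigma_i(w)^{\alpha_i}\le2c_0 .$$

Let $\sigma(w)$ be the integer power of 2 in $[\hat\sigma_k(w),2\hat\sigma_k(w))$. Then $\sigma_0\le\sigma(w)\le2^{-1/s}$.

By uniform continuity, there is $r_0>0$ such that $(F^m)'$ varies by at most $\sigma_0/2$ on subsets of $W$ of diameter at most $r_0$. On such a subset, $\sigma(\cdot)$ takes at most two values.

A *cell of size* $r\le r_0$ is a subset $Z\subseteq W$ of diameter at most $r$, labelled with $r$. Its children are defined as follows. For each value $\sigma$ taken on $Z$, choose $w_0\in Z$ with $\sigma(w_0)=\sigma$. Linearization at $w_0$ shows that the $\sigma_0r$-neighbourhood of $F^m(Z)$ lies in a rectangular box with sides $6\hat\sigma_i(w_0)r$. Cut this box into at most

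$$(7\sqrt n)^n\prod_{i<k}\frac{\hat\sigma_i(w_0)}{\hat\sigma_k(w_0)}$$

pieces of diameter at most $\sigma r$. Their intersections with $W$ are children of size $\sigma r$.

The sizes $r'$ of all the children of $Z$ satisfy

$$\sum (r')^s\le4(14\sqrt n)^nc_0\,r^s=r^s/2 .$$

Start from a finite cover of $W$ by cells of size $r_0$. The sum of $r^s$ over these cells and all their descendants is then a finite constant $C_1$.

Since $F$ is Lipschitz, $|w^{t+m}-F^m(w^t)|\le C_2\eta$. Put $\eta'=C_2\eta/\sigma_0^2$. We may assume $\eta'<r_0$, since otherwise $\eta$ is bounded below. Let $J=\lceil s\log_2(r_0/\eta')\rceil$.

For $t>mJ$, let $j\le J$ be the first index such that

$$r_*\doteq r_0\prod_{i=1}^j\sigma(w^{t-mi})\le\eta' .$$

Then $r_*>\sigma_0\eta'$. Take an initial cell containing $w^{t-mj}$ and follow the sequence forward, $m$ steps at a time. For every size $r\ge r_*$ we have $C_2\eta<\sigma_0r$. So, at each stage, the next regressor lies in a child whose size is the current size times the value of $\sigma$ at the current regressor. Thus $w^t$ lies in a cell of size $r_*\in(\sigma_0\eta',\eta']$.

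There are at most $C_1(\sigma_0\eta')^{-s}$ such cells, and each splits into a bounded number of sets of diameter at most $\eta$. The first $mJ$ regressors are covered one by one. ■

**Theorem 1.** *Under the prior assumptions, for every $s>D$ the algorithm $\phi^c$ satisfies:*

*i) for all $0<\eta\le1$,*

$$\#\{t:\ WPE^t>\varepsilon+4\gamma\delta+\eta\}\le C\eta^{-s};$$

*ii) if also $s>1$, for all $T$,*

$$\frac1T\sum_{t=2}^TWPE^t\le\varepsilon+4\gamma\delta+CT^{-1/s}.$$

*The constant depends on $K$, $s$, $f_o$ and the bound on the trajectory, but not on the noise.*

**Proof.** The regressors with $\Delta^t>\eta$ are at mutual distance greater than $\eta$. By Lemma 1, there are at most $C\eta^{-s}$ of them, and (2) gives i). Since $\Delta^t$ is bounded, this count holds for all $\eta>0$ after enlarging $C$. Hence

$$\sum_{t=2}^T\Delta^t\le\int_0^\infty\min(T,C\eta^{-s})\,d\eta=O(T^{1-1/s}),$$

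which gives ii). ■

### Lower bound

The matrices in Definition 2 can be chosen freely at each step, whereas (1) is time invariant and has a single scalar nonlinearity. The next two lemmas overcome these restrictions without exceeding the gradient bound. The first builds a periodic trajectory that serves as a clock.

**Lemma 2.** *Assume (4). Let $P$ be a power of 2, $0<\gamma_0<\gamma$ and $R>0$. There exist a $P$-periodic sequence $\bar y$ and $r>0$ with the following property. Let $g_t=g_{t+P}$ be any $\gamma_0$-Lipschitz functions, and let $x$ satisfy*

$$x^{t+1}=g_t(x^t,\dots,x^{t-n+1}),\qquad|x^t|\le R .$$

*Then $y=\bar y+rx$ solves (1) for some $f_o$ with Lipschitz constant less than $\gamma$. If the $g_t$ are $C^1$, then $f_o\in K$. The regressors of $y$ at times not congruent modulo $P$ are at least a fixed positive distance apart.*

**Proof.** Suppose first that some $f\in K$ has a $P$-periodic trajectory $\bar y$ with $P$ distinct regressors $\bar w^t$. Let $\gamma_1\in[\gamma_0,\gamma)$ be a Lipschitz constant for $f$, and choose $\kappa>0$ with $\gamma_1(1+3\kappa)<\gamma$. Take disjoint closed balls of radius $R_2$ centred at the $\bar w^t$.

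Since $\int_0^{R_2}du/u$ diverges, there are $R_1\in(0,R_2)$ and smooth radial functions $\chi_t$ with values in $[0,1]$, supported in these balls, such that

$$\chi_t(w)=1\ \text{ for }\|w-\bar w^t\|\le R_1,\qquad \|\chi_t'(w)\|_*\le\frac{\kappa}{\|w-\bar w^t\|}.$$

Define

$$h_t(w)=\bar y^{t+1}+r\,g_t\Big(\frac{w-\bar w^t}{r}\Big),\qquad f_o=f+\sum_{t=1}^P\chi_t\,(h_t-f).$$

The bound on $x$ gives a bound on $|g_t(0)|$. We can therefore choose $r$, independently of $g$ and $x$, so that $r|g_t(0)|\le\gamma_1R_1$ and the regressors of $rx$ have norm at most $R_1$. Then $\bar y+rx$ solves (1).

Wherever $\chi_t'\ne0$, we have $|h_t(w)-f(w)|\le3\gamma_1\|w-\bar w^t\|$. Hence $\|f_o'\|_*\le\gamma_1(1+3\kappa)$ almost everywhere. All the claims follow.

It remains to obtain $f$ and $\bar y$. For $P=1$, take both equal to zero. To pass from $P$ to $2P$, let $a_i=\nu_i^2/\sum_j\nu_j^2$. Then $\sum a_i=1$, and $\|a\|_*<\gamma$ by (4). Choose signs $x^t=\pm1$ with $x^{t+P}=-x^t$, and put

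$$g_t(w)=x^{t+1}\sum_ia_i\,x^{t+1-i}\,w_i .$$

These functions are $P$-periodic in $t$ and generate $x$. By the first part of the proof, $\bar y+rx$ is a trajectory of a function in $K$. It has period $2P$ and $2P$ distinct regressors. ■

Call a map of $\mathbb R^n$ *$L$-elementary* if it replaces one coordinate $z_i$ by $h(z)$, with $h\in C^1$ and $|h'|\le L$, and leaves the others unchanged. Call a *step* a map $w\mapsto[g(w),w_1,\dots,w_{n-1}]$ with $g\in C^1$ and $\|g'\|_*\le\gamma/2$.

**Lemma 3.** *For each $L\ge1$ there is $\theta\in(0,1)$ such that, for any $L$-elementary maps $E_1,\dots,E_J$, the map*

$$z\mapsto E_J\circ\dots\circ E_1(\theta^Jz)$$

*is a composition of $J$ groups of $2n$ steps. The samples produced by the $j$-th group are fixed nonzero multiples of the coordinates of $E_j\circ\dots\circ E_1(\theta^Jz)$, each coordinate occurring twice. If the $E_j$ are linear, so are the steps.*

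**Proof.** A sweep of $n$ steps replaces $z$ by $z'$, writing the coordinates in the order $n,\dots,1$. Just before $z'_j$ is written, the regressor is $[z'_{j+1},\dots,z'_n,z_1,\dots,z_j]$.

Let $E$ replace $z_i$ by $h(z)$, and let $0<\vartheta<1$. In a first sweep, write $z'_j=\vartheta z_j$ for $j\ne i$, and $z_i'=\vartheta^2h(z)$. In a second sweep, multiply coordinate $i$ by $\vartheta$ and the others by $\vartheta^2$.

Each sample is a function of the current regressor with Euclidean gradient at most $\vartheta L$. For small $\vartheta$, these $2n$ maps are therefore steps. They realize $\theta E$, with $\theta=\vartheta^3$.

For the $j$-th group, apply this construction to $\lambda E_j(\cdot/\lambda)$ with $\lambda=\theta^{j-J-1}$. This map is again $L$-elementary. ■

**Theorem 2.** *Let $0<s<D$. For every prediction algorithm there exist $f_o\in K$ and a bounded trajectory such that, with noise free data,*

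$$\#\{t:PE^t>\eta\}\ge\eta^{-s},\qquad\frac1T\sum_{t=2}^TPE^t\ge T^{-1/s}$$

*for all sufficiently small $\eta$ and all sufficiently large $T$.*

**Proof.** We turn a product with large singular value function into a generalized baker's map, a standard model in dimension theory [18]. We then attach independent signs to the pieces of its invariant set, as in nonparametric lower bounds.

Fix $s'\in(s,D)$. In this proof, $k=\lceil s'\rceil$ and the weights $\alpha_i$ refer to $s'$. Choose $Q>4$ with

$$s'(1-\log4/\log Q)>s .$$

All the elementary maps used below have a gradient bound $L\ge2$ depending only on $n$. Let $\theta$ be given by Lemma 3.

*Step 1: products of prescribed length.* An orthogonal matrix is a product of a bounded number of coordinate sign changes and coordinate plane rotations through angles in $[-\pi/2,\pi/2]$. Each such rotation is a product of three shears with coefficients of modulus at most 1. So every orthogonal matrix is a product of $J_0=J_0(n)$ linear 2-elementary maps.

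Choose $M=U\Sigma V^\top\in\bigcup_m\mathcal M_m$, written in singular value form, with $\omega_{s'}(\theta^{J_0}M)>1$. By Lemma 3, the symmetric matrix

$$M_1=\theta^{J_0}VU^\top M=\theta^{J_0}V\Sigma V^\top$$

lies in some $\mathcal M_{m_1}$, and $\omega_{s'}(M_1^j)\to\infty$. Multiplying these powers by fewer than $m_1$ copies of a fixed invertible admissible $A(a)$ gives

$$\sup_{M\in\mathcal M_m}\omega_{s'}(M)\to\infty\qquad(m\to\infty).$$

Put $J=2J_0+2n+2$. We can now choose $m$ and a new $M=U\Sigma V^\top\in\mathcal M_m$ such that $P=m+2nJ$ is a power of 2 and $\omega_{s'}(\theta^JM)\ge4^nQ^{2n}$.

*Step 2: one period.* We define a $P$-periodic regression. Its first $m$ steps are the factors of $M$. The remaining $2nJ$ steps use Lemma 3 to multiply by $\theta^J$ and then apply, in this order:

1. the matrix $U^\top$;
2. a diagonal matrix with entries in $[0,1]$;
3. a map $B$, composed of $n$ elementary maps;
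4. an elementary map $E$, followed by its inverse;
5. the matrix $V$.

A regressor $VX$ is thus sent to $VB(\tau_1X_1,\dots,\tau_nX_n)$, where item 2 lets us choose any $\tau_i\in[0,\theta^J\sigma_i(M)]$.

Set $\tau_i=0$ for $i>k$. For $i\le k$, set $\tau_i=\theta^J\sigma_i(M)$, unless this number lies in $(1/Q,Q)$, in which case set $\tau_i=1/Q$. Then

$$\prod_{i\le k}\tau_i^{\alpha_i}\ge4^n. \tag{5}$$

*Step 3: the map $B$.* Divide $\{1,\dots,k\}$ into $I_+=\{i:\tau_i\ge Q\}$ and $I_-=\{i:\tau_i\le1/Q\}$. Put $b_i=\max(\tau_i,1/\tau_i)$, and let $q_i$ be the power of 2 in $[(b_i/4)^{\alpha_i},2(b_i/4)^{\alpha_i})$. Then

$$1\le q_i\le b_i/2,\qquad \tfrac14b_i^{\alpha_i}\le q_i\le2b_i^{\alpha_i},\qquad s<d\doteq\sum_{i\le k}\frac{\log q_i}{\log b_i}\le n .$$

By (5), $\prod_{I_+}q_i\ge\prod_{I_-}q_i$. Both products are powers of 2, so there is a surjection with fibres of equal size

$$\pi:\ \mathcal E\doteq\prod_{i\in I_+}\{0,\dots,q_i-1\}\ \to\ \prod_{i\in I_-}\{0,\dots,q_i-1\}.$$

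For $e\in\mathcal E$ and $i\in I_-$, write $e_i$ for $\pi(e)_i$. Given a sequence $e(\ell)\in\mathcal E$, $\ell\in\mathbb Z$, define

$$X_i(\ell)=\begin{cases}\sum_{j\ge1}2e_i(\ell+j-1)\,b_i^{-j},&i\in I_+,\\ \sum_{j\ge1}2e_i(\ell-j)\,b_i^{-j},&i\in I_-,\\ 0,&i>k.\end{cases} \tag{6}$$

These numbers lie in $[0,1]$. With $z_i=\tau_iX_i(\ell)$, they satisfy

$$X_i(\ell+1)=z_i-2e_i(\ell)\quad(i\in I_+),\qquad X_i(\ell+1)=z_i+2e_i(\ell)/b_i\quad(i\in I_-).$$

Fix a smooth $\chi$, equal to 1 on $[0,1]$ and supported in $(-\frac12,\frac32)$. Fix also a smooth 2-periodic $\psi$ with $\psi(u)=u$ on $[0,1]$. The map $B$ first adds to each $z_i$, $i\in I_-$, the quantity

$$\sum_{e\in\mathcal E}\frac{2e_i}{b_i}\prod_{j\in I_+}\chi(z_j-2e_j).$$

It then replaces each $z_i$, $i\in I_+$, by $\psi(z_i)$. The terms of the sum have disjoint supports and coefficients at most 1, so the gradient bounds depend only on $n$. One period now sends $VX(\ell-1)$ to $VX(\ell)$.

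*Step 4: the itinerary.* Consider all points with digit expansions as in (6). For $l\ge1$, group them into *classes of level $l$* according to the first $\lfloor l/\log_2b_i\rfloor$ digits of each coordinate $i\le k$.

Two expansions in base $b_i$ that first differ at place $j$ are at least $b_i^{-j}$ apart. Distinct classes of level $l$ are therefore at least $2^{-l}$ apart. Their number $N_l$ satisfies $c2^{ld}\le N_l\le2^{ld}$.

Let the $e(\ell)$ be independent and uniform. The level $l$ classes of $X(2l),X(4l),\dots$ are then independent and uniform. The probability that some class is missed in $(n+1)lN_l$ trials is at most $N_le^{-(n+1)l}\le e^{-l}$. By the Borel–Cantelli lemma, we can fix a sequence $e(\cdot)$ such that, for all large $l$, every class of level $l$ is visited within the first $2(n+1)l^2N_l$ periods.

*Step 5: the map $E$.* For each class $Z$ of level $l$, take a smooth $\chi_{l,Z}$ with values in $[0,1]$. It is required to equal 1 on $Z$, to be supported within distance $2^{-l}/3$ of $Z$, and to have gradient at most $C(n)2^l$. For independent uniform signs $\zeta_{l,Z}$, put

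$$\xi=\kappa\sum_{l\ge1}l^{-2}2^{-l}\sum_Z\zeta_{l,Z}\,\chi_{l,Z}.$$

The series converges in $C^1$. For a small fixed $\kappa>0$, we have $|\xi|\le1$ and $|\xi'|\le\frac12$. Let $E$ add $\xi(z)$ to $z_1$. Both $E$ and $E^{-1}$ are 2-elementary.

Start the periodic regression from $VX(0)$. Its solution is bounded uniformly in the signs. Since $D>0$, condition (4) holds. Lemma 2 then gives a bounded trajectory $y=\bar y+rx$ of some $f_o\in K$, with $\bar y$ and $r$ independent of the signs.

Because $E$ is immediately undone, the points $X(\ell)$ do not depend on the signs either. By Lemma 3, the samples of period $\ell$ depend on them only through $\xi(X(\ell))$. The first sample that does so is a deterministic number plus $c_1\xi(X(\ell))$, with a fixed $c_1\ne0$.

*Step 6: the errors.* Fix $l$ and condition on the signs of all other levels. Reveal the signs of level $l$ in the order in which their classes are first visited.

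At the first visit to $Z$, the data preceding the sample just described are determined by the signs already revealed. The sample itself takes two equally likely values, $2\eta_l$ apart, where

$$\eta_l=|c_1|\kappa\, l^{-2}2^{-l}.$$

Its prediction error is therefore at least $\eta_l$ with conditional probability at least $\frac12$. By the Azuma–Hoeffding inequality, fewer than $N_l/4$ such errors occur with probability at most $e^{-N_l/8}$.

These probabilities are summable. So there is a choice of signs such that, for all large $l$, at least $N_l/4$ errors of size at least $\eta_l$ occur before time $T_l=Cl^22^{ld}$.

If $\eta_{l+1}\le\eta<\eta_l$, the number of errors larger than $\eta$ is at least $c2^{ld}$. If $T_l\le T<T_{l+1}$, the mean error is at least $cl^{-4}2^{-l}$. Since $d>s$, for large $l$ these quantities exceed $\eta^{-s}$ and $T^{-1/s}$, respectively. ■

**Corollary 1.** *For every $n$, $\gamma$ and choice of scalings, $\phi^c$ is rate optimal, and*

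$$\min_\phi e(\phi)=e(\phi^c)=D .$$ ■

**Remark 1.** Theorem 1 bounds the guaranteed error of $\phi^c$, while Theorem 2 concerns the errors actually made by an arbitrary algorithm. At the level of the exponent over $K$, the SM guarantee is therefore not conservative.

Lemma 1 has three further consequences, for any $s>D$.

- *Finite memory.* Store a datum only if its measured regressor is farther than $\eta+2\delta$ from all those already stored. At most $C\eta^{-s}$ data are ever stored. At every other time, the central algorithm built on the stored data has error at most $\varepsilon+4\gamma\delta+\gamma\eta$. This gives an alternative, with a guarantee, to the windowing suggested in [1].

- *Disturbances.* Suppose that a term bounded by $\varepsilon_d$ is added to (1) and that the trajectory remains bounded. The prediction $f_c(\tilde w^t)$ does not depend on $\varepsilon$, so (2) gives $PE^t\le\varepsilon+2\varepsilon_d+4\gamma\delta+\gamma\Delta^t$. For $\varepsilon_d\le\eta\le1$, we still have $\Delta^t>\eta$ at no more than $C\eta^{-s}$ times.

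- *Multi-step prediction.* Fix a horizon $k$. Except for at most $kC\eta^{-s}$ values of $t$, each of $w^t,\dots,w^{t+k-1}$ lies in a covering set visited before time $t$. At these points $|f_c-f_o|\le\varepsilon+2\gamma\delta+\gamma\eta$. Since $f_c$ is $\gamma$-Lipschitz, iterating it predicts $y^{t+k}$ with error at most $C_k(\varepsilon+\delta+\eta)$.

## 4 Evaluation of the effective dimension

**Theorem 3.** *Let $\nu_i=\rho^i$, with $\rho>0$.*

*i) For all $n$ and $\gamma$,*

$$D\le\frac{n\log(1+\gamma^2)}{\log(1+\rho^{-2n})}. \tag{7}$$

*If $\gamma\rho^n>1$, then $D=n$.*

*ii) Fix $\gamma,\beta>0$ with $\gamma\beta\le1$, and let $\rho=\beta^{1/n}$. Then (7) is asymptotically exact:*

$$\lim_{n\to\infty}\frac Dn=\frac{\log(1+\gamma^2)}{\log(1+\beta^{-2})}.$$

*For unscaled regressors ($\beta=1$), the limit is $\log_2(1+\gamma^2)$.*

*iii) If $\rho=1$ and $\gamma\le1$, then $D\ge\lceil n\gamma^2\rceil-1$ for all $n$.*

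**Proof.** Write $a_i=\rho^ib_i$, so that $\|a\|_*=|b|$. By (3), $A(a)$ is conjugate to $\rho A(b)$ through a fixed matrix.

*i)* Let $M$ be a product of exactly $n$ matrices $A(b^t)$, with $|b^t|<\gamma$. It sends a block $z$ of $n$ samples to the next block $z'=Mz$. The $n$ scalar recursions can be written as

$$Gz'+Hz=0 .$$

Here $G$ is triangular with unit diagonal, and the rows of $[G\ H]$ have squared norms $1+|b^t|^2$. Since $H=-GM$, Hadamard's inequality gives

$$\det(I+MM^\top)=\det(GG^\top+HH^\top)\le(1+\gamma^2)^n. \tag{8}$$

Let $\sigma_i$ be the singular values of $\rho^nM$, and put $p=\rho^{-2n}$. The weighted arithmetic–geometric mean inequality gives $1+p\sigma^2\ge(1+p)\sigma^{2p/(1+p)}$. Hence, for $0<s\le n$,

$$(1+\gamma^2)^n\ge\prod_{i\le\lceil s\rceil}(1+p\sigma_i^2)^{\alpha_i}\ge(1+p)^s\,\omega_s(\rho^nM)^{2p/(1+p)}.$$

If $s$ is at least the right side of (7), then $\omega_s(\rho^nM)\le1$. Splitting an arbitrary product into blocks of length $n$ and a shorter remainder shows that $\omega_s$ is bounded on $\bigcup_m\mathcal M_m$. This proves (7).

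For the lower bounds we use Weyl's inequality: $\omega_k(M)$ is at least the modulus of the product of any $k$ eigenvalues of $M$. In particular,

$$D\ge k\quad\text{if an admissible }A(a)\text{ has }k\text{ eigenvalues of modulus greater than }1. \tag{9}$$

If $\gamma\rho^n>1$, take $a=[0,\dots,0,a_n]$ with $1<a_n<\gamma\rho^n$. Then (9) gives $D=n$.

*ii)* Fix $0<\mu<\log(1+\gamma^2)/\log(1+\beta^{-2})$, so that $\mu<1$. Let $\Gamma$ be the arc $\{e^{\mathrm ix}:|x|\le\pi\mu\}$, and let $\langle\cdot\rangle$ denote the mean over the unit circle.

Szegő's theorem [19] states that, for a weight $S$ bounded above and away from zero,

$$\inf\{\langle|u|^2S\rangle:\ u\text{ a polynomial},\ u(0)=1\}=\exp\langle\log S\rangle .$$

For $S=1+\beta^{-2}\mathbf 1_\Gamma$, this value is $(1+\beta^{-2})^\mu<1+\gamma^2$. Choose $u$ with $u(0)=1$ and $\langle|u|^2S\rangle<1+\gamma^2$. By symmetry and convexity, its coefficients may be taken real. After a slight dilation of its variable, it has no zeros on the circle.

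Approximating $\beta^{-2}|u|^2\mathbf 1_\Gamma$ from above in mean, take a positive even trigonometric polynomial. By the Fejér–Riesz theorem [19], it equals $|v|^2$ for a real polynomial $v$. The approximation can be chosen so that

$$|v|>|u|/\beta\ \text{ on }\Gamma,\qquad\langle|u|^2+|v|^2\rangle<1+\gamma^2 .$$

For $n>\deg u+\deg v$, define $b$ by

$$z^n-\sum_ib_iz^{n-i}=z^nu(1/z)-v(z). \tag{10}$$

The two terms on the right have no monomial in common. Parseval's identity therefore gives $|b|<\gamma$.

Take a thin closed rectangle $\Omega\subset\{|\mathrm{Im}\,x|<\pi\}$ whose interior contains the segment $\mathrm i[-\pi\mu,\pi\mu]$. On a neighbourhood of $\Omega$, the function $v(e^x)/u(e^{-x})$ has an analytic logarithm $h$ with $\mathrm{Re}\,h>\log(1/\beta)$.

For all large $n$ and every integer $|j|\le n\mu/2$, the map

$$x\mapsto\frac{2\pi\mathrm ij+h(x)}n$$

is a contraction of $\Omega$ into itself. Its fixed point $x_j$ gives a root $z_j=e^{x_j}$ of (10), with $|z_j|^n>1/\beta$. Different values of $j$ give different fixed points, and the exponential is injective on $\Omega$.

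Thus $\rho A(b)$ has more than $n\mu-1$ eigenvalues of modulus greater than 1. By (9), $\liminf D/n\ge\mu$. Together with (7), this proves ii).

*iii)* Let $k$ be an integer with $1\le k<n\gamma^2$. Choose a set $\mathcal S$ of $k$ $n$-th roots of unity, closed under conjugation, and put $a_i=\frac1n\sum_{z\in\mathcal S}z^i$. Orthogonality gives

$$|a|^2=k/n<\gamma^2,\qquad \sum_ia_iz^{-i}=1\quad(z\in\mathcal S).$$

So the elements of $\mathcal S$ are eigenvalues of $A(a)$. Apply (3) with $\lambda$ slightly larger than 1, and then (9). ■

**Remark 2.** Suppose that only $\|f_o'\|_*\le\gamma$ is assumed on $\mathbb R^n$, with the non-strict inequality used in [1]. Then (2) is unchanged, and Lemma 1 applies with any larger gradient bound. Theorem 1 therefore still holds for every $s$ greater than the right side of (7).

The bounds $\overline f$ and $\underline f$ are equally valid for Lipschitz functions. The next result shows that the rate is not.

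**Theorem 4.** *Let $\nu_i=1$, $\gamma>0$ and $0<\mu<1$. Replace $K$ by the class of all $\gamma$-Lipschitz functions. For every sufficiently large $n$, there is a system in this class with a bounded trajectory on which, with noise free data, every algorithm satisfies*

$$\#\{t:WPE^t>\eta\}\ge\eta^{-\mu n}$$

*for all sufficiently small $\eta$.*

**Proof.** Choose an integer $q$ with $\log q/\log(2q)>\mu$. Put $b=2q$ and fix an integer $H>b^4/\gamma^2$. Let $P$ be the power of 2 in $[\sqrt n,2\sqrt n)$, and let $p=\lfloor n/P\rfloor-1$.

Take a maximal set $\mathcal E\subseteq\{0,\dots,q-1\}^P$ of words that differ pairwise in at least $H$ positions. By Gilbert's counting argument, $\#\mathcal E\ge q^P/(Pq)^H$. Define

$$\mathcal C=\Big\{\sum_{j\ge1}2e(j)b^{-j}:\ e(j)\in\mathcal E\Big\}\subset[0,1]^P,$$

and let $S:\mathcal C\to\mathcal C$ delete the first word.

If two points first differ in their $j$-th word, their distance is at least $\sqrt H\,b^{-j}$. Each coordinate of their images under $S$ differs by at most $b^{2-j}$. So each coordinate of $S$ has Lipschitz constant at most $b^2/\sqrt H<\gamma$. It extends to $\mathbb R^P$ with the same constant.

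Form a sequence from consecutive blocks $X_j\in\mathcal C$ satisfying $X_{j+p}=SX_j$. Since $(p+1)P\le n$, this is a $P$-periodic regression of order $n$. Condition (4) holds for large $n$. Lemma 2 thus gives a trajectory $\bar y+rx$ of a function $f_o$ with Lipschitz constant $\gamma_1<\gamma$.

Choose $X_0,\dots,X_{p-1}$ so that their joint expansion contains every finite string over $\mathcal E^p$ infinitely often. The first $l$ words of each block divide $\mathcal C^p$ into $(\#\mathcal E)^{pl}$ classes, at mutual distance at least $b^{-l}$. At the ends of blocks, the latest $p$ blocks visit all these classes.

For large $l$, each first visit at a time $t\ge2$ has $\Delta^t\ge rb^{-l}$, because regressors at other phases of the clock are a fixed distance away. The two functions

$$f_o(w)\pm(\gamma-\gamma_1)\max(0,\Delta^t-|w-w^t|)$$

are both feasible at time $t$. Hence $WPE^t\ge(\gamma-\gamma_1)\Delta^t$ for every algorithm.

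The required count is therefore at least $c\eta^{-d}$, with $d=p\log(\#\mathcal E)/\log b$. Finally, $d/n\to\log q/\log(2q)>\mu$ as $n\to\infty$. ■

## 5 Examples

**Example 1: Unscaled regressors.** Table 1 compares the identification exponent with the bounds of Theorem 3 on the prediction exponent.

| $n$ | $\gamma$ | Identification | Prediction |
|---|---|---|---|
| 10 | 0.67 | 10 | $4\le D\le5.35$ |
| 20 | 0.5 | 20 | $4\le D\le6.44$ |
| 100 | 0.2 | 100 | $3\le D\le5.66$ |

Table 1. Exponents of $1/\eta$.

**Example 2: Fading memory.** If $\nu_i=\rho^i$ with $\rho<1$, then (7) gives, for every $n$ and $\gamma$,

$$D\le\frac{\log(1+\gamma^2)}{2\log(1/\rho)} .$$

For $\gamma=10$ and $\rho=\frac12$, the derivative with respect to $y^t$ may be almost 5. Nevertheless, $D\le3.33$ at every order.

**Example 3: The Hénon map.** Let $f_o(w)=1-1.4w_1^2+0.3w_2$ for $|w_1|\le1.3$, continued linearly in $w_1$ outside this strip as a $C^1$ function. Then $f_o\in K$ for $\rho=0.12$ and $\gamma=37.5$, and (7) gives $D<1.71$. The mean noise free error of $\phi^c$ is thus $O(T^{-1/1.71})$ on every bounded trajectory of this system, and of every other system with the same prior. The ambient dimension gives only $O(T^{-1/2})$.

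## 6 Conclusions

For bounded autonomous time series generated by $C^1$ regressions with a strict gradient bound, the SM prior determines the optimal prediction exponent. It is the effective dimension $D$, and the central algorithm of Milanese and Novara attains it without computing it. With unscaled regressors, the exponent is at most $n\log_2(1+\gamma^2)$, and this value is asymptotically exact for each fixed $\gamma\le1$.

The constants in the upper bounds depend on the system, in particular on the modulus of continuity of its gradient. The noise term $\varepsilon+4\gamma\delta$ is not claimed to be optimal, and exogenous inputs are not covered. A closed form for $D$ at every finite order remains open.
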